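# Which Classification Losses Extend to Realizable and Bayes-Consistent Deferral Losses?

Claude

*Autonomous unpublished manuscript*

## Abstract

The realizable surrogate losses of Mao, Mohri and Zhong for learning to defer have two terms. When the expert errs, they apply a function $\Psi$ to the softmax probability of the true label. When the expert is right, they apply it to the pooled probability of the true label and of deferral. We ask which classification losses can serve as the first term.

For convex differentiable $\Psi$ and $n$ labels, we prove that the pooled surrogate is Bayes-consistent if and only if $\Psi$ is affine with negative slope on $[\frac1{n+1},\frac23]$. The logistic and generalized cross-entropy versions are therefore inconsistent, even for a deterministic expert. This contradicts a published theorem and reverses the accepted answer to a question of Mozannar et al. For the logistic version, the worst-case limiting excess error is exactly $1/3$. For $n\ge3$, the best decision rule lowers it to exactly $1/5$.

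We then show that the second term can always be repaired. An explicit bounded entropy correction extends every such classification loss that is itself consistent to a deferral loss that is realizable $\mathcal H$-consistent and Bayes-consistent for all costs. For the logistic loss, the resulting $\mathcal H$-consistency bound is that of ordinary classification, and no other second term improves it.

## 1 Introduction

In *learning to defer* (L2D), a model either predicts a label or passes the input to an expert. The resulting loss is hard to optimize, so training uses a surrogate. Two guarantees are commonly sought. Bayes-consistency concerns arbitrary distributions and unrestricted models. Realizable $\mathcal H$-consistency concerns a restricted hypothesis set that contains a perfect solution.

Mozannar et al. (2023) gave a cross-entropy-type surrogate with the second guarantee and asked whether it has the first. Mao, Mohri and Zhong (2024b) placed it in the family
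$$
\mathsf L_{\rm RL2D}=c\,\Psi(s_y)+(1-c)\,\Psi(s_y+s_\perp).
$$
Here $c$ is the cost of deferring, and $s_y,s_\perp$ are the softmax probabilities of the true label and of deferral. They proved both guarantees for the mean absolute error $\Psi(u)=1-u$. They also stated both for the logistic and generalized cross-entropy losses, when the cost is the expert's classification error.

The first term of this family is an ordinary classification loss. This suggests a question that appears not to have been asked: *which classification losses can occupy that position?* It has two forms, since one may keep the pooled second term or allow any second term. We answer both for convex differentiable $\Psi$.

A small example shows that pooling imposes a real restriction. Take two labels with probabilities $(0.4,0.6)$ and an expert who always predicts label 2. For $\Psi=-\log$, the expected surrogate loss is
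$$
-0.4\log s_1-0.6\log(s_2+s_\perp).
$$
It is minimized at $(s_1,s_2,s_\perp)=(0.4,0.3,0.3)$, among other points. This minimizer predicts label 1, the only suboptimal action. So the loss of Mozannar et al. is not Bayes-consistent.

In Section 4, we determine which pooled losses are Bayes-consistent (Section 4.1) and give the exact bound for the logistic member (Section 4.2). We also show that, for $n\ge3$, it cannot be rescued by another function of $s_y+s_\perp$ or by another decision rule (Section 4.3).

In Section 5, we derive a correction to the second term (Section 5.1). We prove realizable $\mathcal H$-consistency (Section 5.2) and $\mathcal H$-consistency bounds for all costs (Section 5.3). This identifies exactly which first terms can be completed to a consistent loss (Section 5.4). Section 6 compares the losses on an example solved in closed form.

## 2 Related work

Joint training of a predictor and a rejector was studied by Cortes et al. (2016), and deferral to an expert by Madras et al. (2018). Mozannar and Sontag (2020) and Verma and Nalisnick (2022) gave Bayes-consistent surrogates, and Mao et al. (2024a) treated general costs. Mozannar et al. (2023) showed that the first two surrogates lack realizable $\mathcal H$-consistency, a notion due to Long and Servedio (2013).

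The closest work is Mao et al. (2024b), with its multiple-expert extension (Mao et al., 2025). Our counterexamples do not affect their realizability results or their bounds for the mean absolute error. Inconsistency was already known for mixture and product surrogates (Mozannar and Sontag, 2020; Verma et al., 2023; Montreuil et al., 2026), which are different losses.

Several of our tools have precedents:

- Bounding regret by moving softmax mass between two actions comes from the analysis of comp-sum losses by Mao et al. (2023a,b). So does the form of the function $T_\Psi$ in Section 5.3.
- Our function $\omega$ is, up to sign and an additive constant, the partially Huberized loss of Menon et al. (2020).
- Charging each wrong label separately is familiar from complementary-label learning (Ishida et al., 2019).
- The logarithm of a pooled probability is used in partial-label learning (Feng et al., 2020; Zombori et al., 2023), with a different target loss.

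Mohri and Zhong (2026) insert an affine segment into a loss to obtain linear bounds. In the pooled family, such a segment turns out to be necessary for consistency itself.

## 3 Preliminaries

### 3.1 Learning to defer: problem setup

Let $\mathcal Y=[n]$ with $n\ge2$, and let $\overline{\mathcal Y}=\mathcal Y\cup\{\perp\}$ be the set of actions. Throughout,
$$\tau=\frac1{n+1}.$$
A hypothesis $h\colon\mathcal X\times\overline{\mathcal Y}\to\mathbb R$ selects the action $\mathsf h(x)$ with the largest score, under a fixed tie-breaking rule. Its softmax vector is $s_a=e^{h(x,a)}/\sum_{a'}e^{h(x,a')}$. For a cost $c=c(x,y)\in[0,1]$, the deferral loss is
$$
\mathsf L_{\rm def}(h,x,y)=1_{\mathsf h(x)\notin\{y,\perp\}}+c(x,y)\,1_{\mathsf h(x)=\perp}.
$$
A *deterministic expert* $\mathsf g$ has cost $1_{\mathsf g(x)\ne y}$. All our losses are affine in $c$, so a randomized expert is covered by taking $c(x,y)$ to be its conditional error probability.

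### 3.2 Consistency guarantees

Write $\mathcal E_{\mathsf L}(h)$ for the expected loss and $\mathcal E^*_{\mathsf L}(\mathcal H)$ for its infimum over $\mathcal H$. The minimizability gap is $\mathcal M_{\mathsf L}(\mathcal H)=\mathcal E^*_{\mathsf L}(\mathcal H)-\mathbb E_x\inf_{h\in\mathcal H}\mathbb E_{y|x}\mathsf L(h,x,y)$. We abbreviate
$$
\mathcal R_{\mathsf L}(h)=\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H),
\qquad \mathcal R_{\rm def}=\mathcal R_{\mathsf L_{\rm def}}.
$$
For the set $\mathcal H_{\rm all}$ of all measurable functions, these are the excess errors.

- $\mathsf L$ is *Bayes-consistent* if, on $\mathcal H_{\rm all}$ and for every distribution, $\mathcal R_{\mathsf L}(h_k)\to0$ implies $\mathcal R_{\rm def}(h_k)\to0$.
- An *$\mathcal H$-consistency bound* (Awasthi et al., 2022) is an inequality $T(\mathcal R_{\rm def}(h))\le\mathcal R_{\mathsf L}(h)$ valid for all $h\in\mathcal H$ and all distributions.
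- A distribution is *realizable* if some $h^*\in\mathcal H$ has zero expected deferral loss and, almost surely, a unique largest score. The proof of Mao et al. (2024b) also uses this uniqueness. The loss $\mathsf L$ is *realizable $\mathcal H$-consistent* if, on such distributions, its minimizers over $\mathcal H$ have zero expected deferral loss.

The set $\mathcal H$ is *closed under scaling* if it contains all real multiples of its elements. From the usual assumption that $\mathcal H$ is *symmetric and complete*, we use only that $\{h(x,\cdot):h\in\mathcal H\}=\mathbb R^{n+1}$ for every $x$.

### 3.3 Existing surrogate losses

Call $\Psi\colon(0,1]\to\mathbb R_+$ *admissible* if it is convex, non-increasing, differentiable on $(0,1)$, and $\Psi(1)=0$. Then $\psi=-\Psi'$ is continuous, non-negative and non-increasing. Moreover, $\Psi(\frac12)>0$ if and only if $\psi(\frac12)>0$.

All the examples of Mao et al. (2024b) are admissible: the logistic loss $-\log u$, the generalized cross-entropy $(1-u^q)/q$ with $0<q<1$ (Zhang and Sabuncu, 2018), and the mean absolute error $1-u$.

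We allow different functions in the two terms and define the *pooled loss*
$$
\mathsf L_{\Psi,\Phi}(h,x,y)=c\,\Psi(s_y)+(1-c)\,\Phi(s_y+s_\perp).
$$
Thus $\mathsf L_{\rm RL2D}=\mathsf L_{\Psi,\Psi}$. We write $\mathsf L_{\log}$ for the case $\Psi=\Phi=-\log$. The loss of Mozannar et al. (2023) is $2\mathsf L_{\log}$ with zero-one costs.

## 4 Pooled surrogate losses

### 4.1 Characterization of Bayes-consistency

**Theorem 1.** *Let $\Psi,\Phi$ be admissible, with $\psi=-\Psi'$ and $\phi=-\Phi'$. The following are equivalent.*

*(a) $\mathsf L_{\Psi,\Phi}$ is Bayes-consistent for every cost function.*

*(b) $\mathsf L_{\Psi,\Phi}$ is Bayes-consistent for every deterministic expert.*

*(c) There is $\lambda>0$ such that $\psi=\lambda$ on $[\frac1{n+1},\frac12]$ and $\phi=\lambda$ on $[\frac1n,\frac23]$.*

The proof is in Appendix B.1. With a deterministic expert, the loss does not depend on how mass is split between the expert's label and deferral. An even split at a tie forces $\phi(2m)=\psi(m)$, and a one-sided split forces $\phi(m)=\psi(m)$. By monotonicity, both slopes are then constant. For the converse, we move mass from the selected action to an optimal one.

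**Corollary 2.** *For admissible $\Psi$, the loss $\mathsf L_{\rm RL2D}$ is Bayes-consistent for all costs if and only if $\Psi$ is affine with negative slope on $[\frac1{n+1},\frac23]$. Otherwise it is inconsistent for a deterministic expert. In particular, the logistic and generalized cross-entropy versions are inconsistent for every $n\ge2$.*

The corollary also gives new consistent members of the family. For example, $\psi(u)=\max\{1,\tau/u\}$ defines an unbounded one.

The last assertion contradicts the first theorem of Section 4.3 of Mao et al. (2024b) and the corollary drawn from it. Their Appendices B.3 and B.4 handle by analogy the case where the expert predicts the most likely label. One step of the argument drops a label's mass from a pooled term. That step is valid when the deferral score is lowered, whereas this case requires raising it.

### 4.2 The exact bound for the logistic loss

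Let $\mathrm{kl}(\cdot\|\cdot)$ be the binary relative entropy, and define
$$
T_{\log}(\Delta)=\begin{cases}0&\Delta\le\frac13,\\ \mathrm{kl}\big(\frac{1+\Delta}2\,\big\|\,\frac23\big)&\Delta\ge\frac13.\end{cases}
$$

**Theorem 3.** *Let $\mathcal H$ be symmetric and complete. For every cost, distribution and $h\in\mathcal H$,*
$$
T_{\log}(\mathcal R_{\rm def}(h))\le\mathcal R_{\mathsf L_{\log}}(h),
\qquad\text{and hence}\qquad
\mathcal R_{\rm def}(h)\le\tfrac13+\sqrt{2\,\mathcal R_{\mathsf L_{\log}}(h)}.
$$
*For every $n\ge2$, the function $T_{\log}$ cannot be increased at any point of $[0,1]$, even for deterministic experts.*

The proof is in Appendix B.2. The previously stated square-root bound thus becomes true after adding $1/3$, and no smaller constant suffices.

### 4.3 Other pooled terms and other decision rules

One might try to keep the logistic first term by using an irregular $\Phi$, or by replacing the largest-score rule. A *decision rule* is any map $d$ from softmax vectors to actions. Its *residual error* is
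$$
\rho(d)=\lim_{\epsilon\downarrow0}\ \sup\big\{\text{excess deferral error of }d(s)\ :\ \text{excess }\mathsf L_{\log}\text{-error of }s\le\epsilon\big\}.
$$
The supremum ranges over $s$, costs and distributions on a single input. By Theorem 3, the largest-score rule has residual error $1/3$.

**Theorem 4.** *Let $n\ge3$.*

*(a) For every function $\Phi\colon(0,1)\to\mathbb R_+$, the loss $\mathsf L_{-\log,\Phi}$ is inconsistent for some deterministic expert.*

*(b) $\min_d\rho(d)=1/5$. Let $s_{(1)}\ge s_{(2)}$ be the two largest of $s_1,\dots,s_n$. The minimum is attained by deferring when $s_\perp>s_{(1)}-s_{(2)}+\frac15$, and otherwise predicting a label with the largest score.*

The proof is in Appendix B.3. Part (b) gives a minimax optimal rule for models already trained with $\mathsf L_{\log}$. Part (a) shows that a consistent second term must depend on more than the pooled probability.

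## 5 Corrected surrogate losses

### 5.1 Derivation

Theorem 1 locates the difficulty in the curvature of $\Psi$ above $\tau$. We therefore split $\Psi$ into a bounded part and a part that is flat there:
$$
\omega(u)=\int_0^u\psi(\max\{v,\tau\})\,dv,\qquad \eta(u)=\Psi(u)+\omega(u)-\omega(1).
$$
The function $\omega$ is concave and non-decreasing, with $0\le\omega(u)\le\psi(\tau)u$. The function $\eta$ is non-increasing and vanishes on $[\tau,1]$.

We pool only $\eta$, and charge $\omega$ to each wrong label separately. This gives the *corrected loss*
$$
\mathsf L_{\rm cor}(h,x,y)=c\,\Psi(s_y)+(1-c)\Big[\eta(s_y+s_\perp)+\sum_{y'\in\mathcal Y\setminus\{y\}}\omega(s_{y'})\Big].\tag{1}
$$
Equivalently,
$$
\mathsf L_{\rm cor}=\mathsf L_{\rm RL2D}+(1-c)K,\qquad
K=\omega(s_y+s_\perp)+\sum_{y'\in\mathcal Y\setminus\{y\}}\omega(s_{y'})-\omega(1).
$$
The correction $K$ is a generalized entropy of the distribution obtained from $s$ by merging $y$ and $\perp$. Concavity gives $0\le K\le\psi(\tau)-\omega(1)$. For the mean absolute error, $\omega$ is linear and $K=0$. For the logistic loss, $K\le n$ and
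$$
\omega(u)=\begin{cases}(n+1)u&u\le\tau,\\ 1+\log((n+1)u)&u\ge\tau.\end{cases}
$$
The corrected loss is continuously differentiable in the scores, takes $O(n)$ function evaluations, and has no new tuning parameter.

### 5.2 Realizable $\mathcal H$-consistency

**Theorem 5.** *Let $\Psi$ be admissible with $\Psi(\frac12)>0$, and let $\mathcal H$ be closed under scaling. Set $\kappa=\min\{\Psi(\frac12),\tau\psi(\tau)\}>0$. For every cost, every realizable distribution and every $h\in\mathcal H$,*
$$
\kappa\,\mathcal E_{\mathsf L_{\rm def}}(h)\le\mathcal E_{\mathsf L_{\rm cor}}(h)-\mathcal E^*_{\mathsf L_{\rm cor}}(\mathcal H).
$$
*In particular, $\mathsf L_{\rm cor}$ is realizable $\mathcal H$-consistent.*

For the logistic loss, $\kappa=\log2$. The proof, in Appendix C, follows the scaling argument of Mozannar et al. (2023) and Mao et al. (2024b).

### 5.3 $\mathcal H$-consistency bounds

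For $\Delta\in[0,1]$, define
$$
T_\Psi(\Delta)=\inf_{m\in[\tau,1/2]}\ \sup_{0\le\delta<m}\Big\{\Psi(m)-\tfrac{1+\Delta}2\Psi(m+\delta)-\tfrac{1-\Delta}2\Psi(m-\delta)\Big\}.
$$

**Theorem 6.** *Let $\Psi$ be admissible and let $\mathcal H$ be symmetric and complete. For every convex $T\le T_\Psi$, every cost, every distribution and every $h\in\mathcal H$,*
$$
T(\mathcal R_{\rm def}(h))\le\mathcal R_{\mathsf L_{\rm cor}}(h).
$$
*In particular, the following choices are valid, and give $\mathcal R_{\rm def}(h)\le\Gamma(\mathcal R_{\mathsf L_{\rm cor}}(h))$.*

| $\Psi(u)$ | $T(\Delta)$ | $\Gamma(v)$ |
|---|---|---|
| $-\log u$ | $\mathrm{kl}\big(\frac{1+\Delta}2\,\Vert\,\frac12\big)$ | $\sqrt{2v}$ |
| $(1-u^q)/q$ | $\frac{1+q}{2(n+1)^q}\Delta^2$ | $\sqrt{2(n+1)^qv/(1+q)}$ |
| $1-u$ | $\Delta/(n+1)$ | $(n+1)v$ |

*The first row is optimal. No surrogate that equals $-\log s_y$ when $c=1$ satisfies a bound for all costs with a function $T$ that is larger at some point.*

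The proof is in Appendix D. The key is an identity: apart from the pooled terms in $\eta$, the conditional error is a weighted sum of the $\omega(s_a)$. The weight of each action is its advantage over deferral. A transfer of mass then gains at least as much as the standard estimate for classification.

The corrected losses thus satisfy the square-root bounds previously stated for $\mathsf L_{\rm RL2D}$, and they do so for arbitrary costs. The last row recovers the mean absolute error bound of Mao et al. (2024b).

### 5.4 Excess error bounds and Bayes-consistency

With $\mathcal H=\mathcal H_{\rm all}$, Theorem 6 bounds excess errors. This answers the second form of our question.

**Corollary 7.** *For admissible $\Psi$, the following are equivalent.*

*(a) The classification loss $\Psi(s_y)$ is Bayes-consistent for the zero-one loss, which is the case $c\equiv1$.*

*(b) $\Psi(\frac12)>0$.*

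*(c) For some second term $\widetilde\ell$, the loss $c\,\Psi(s_y)+(1-c)\widetilde\ell(h,x,y)$ is, for all costs, Bayes-consistent and realizable $\mathcal H$-consistent for every $\mathcal H$ closed under scaling.*

*When these hold, the second term in (1) is such a choice.*

## 6 Illustration

Take two equally likely labels and an expert who is right with probability $A\in(\frac12,1)$, independently of the label. Deferral is the only optimal action.

Since $s_1+s_\perp=1-s_2$ and $s_2+s_\perp=1-s_1$, each expected loss is a sum $f(s_1)+f(s_2)$ plus a constant. For $\mathsf L_{\rm RL2D}$ and $\mathsf L_{\rm cor}$ respectively,
$$
f(u)=\tfrac{1-A}2\Psi(u)+\tfrac A2\Psi(1-u),\qquad
f(u)=\tfrac{1-A}2\eta(u)+\tfrac A2\eta(1-u)+(A-\tfrac12)\omega(u).
$$
In the logistic case, the second function increases on $[\frac13,1)$ and has derivative $\frac{3A}2-\frac{1-A}{2u}$ below $\frac13$. Minimizing $f$ gives the following unique solutions.

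| Loss | $s_1=s_2$ at the minimizer | Deferral has the unique largest score when |
|---|---|---|
| Pooled logistic | $1-A$ | $A>2/3$ |
| Pooled generalized cross-entropy | $\big(1+(\frac A{1-A})^{1/(1-q)}\big)^{-1}$ | $A>1/(1+2^{q-1})$ |
| Corrected logistic | $\frac{1-A}{3A}$ | $A>1/2$ |

The pooled logistic loss therefore prefers a blind guess to an expert with 65% accuracy. Its failure does not depend on having several minimizers.

## 7 Conclusion

Among convex differentiable comp-sum losses, pooling the true label with deferral preserves Bayes-consistency exactly for those that are affine with negative slope on $[\frac1{n+1},\frac23]$. With an entropy correction, every such loss that is consistent for classification extends to a realizable and Bayes-consistent deferral loss. For the logistic loss, the extension keeps the classification bound unchanged.

## Appendix A. Notation and auxiliary lemmas

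Fix $x$ and write $p_y=\mathbb P(y\mid x)$. Define a probability distribution $P$ on sets of actions by
$$
P(\{y\})=p_y\,c(x,y),\qquad P(\{y,\perp\})=p_y(1-c(x,y)).
$$
The letter $S$ always denotes a set of one of these two forms, and $s(S)=\sum_{a\in S}s_a$. Put $p_\perp=P(\perp\in S)$. Then every action $a$ satisfies $p_a=P(a\in S)$ and has conditional deferral error $1-p_a$.

Let $\mathcal C(s)$ be the conditional error of the surrogate under discussion. Its conditional regret is $\Delta\mathcal C(s)=\mathcal C(s)-\inf\mathcal C$, where the infimum is over the open simplex. For symmetric and complete $\mathcal H$, we have $\mathcal R_{\mathsf L}(h)=\mathbb E_x\Delta\mathcal C(s)$.

Let $t$ be the selected action and $b$ an action maximizing $p_a$. The conditional deferral regret is $\Delta=p_b-p_t$, and $\mathcal R_{\rm def}(h)=\mathbb E_x\Delta$.

**Lemma 8.** *Let $T$ be convex on $[0,1]$, and suppose that $T(\Delta)\le\Delta\mathcal C(s)$ for all $P$ and $s$. Then $T(\mathcal R_{\rm def}(h))\le\mathcal R_{\mathsf L}(h)$ for symmetric and complete $\mathcal H$. If also $T(0)=0$ and $T>0$ on $(0,1]$, then $\mathsf L$ is Bayes-consistent.*

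*Proof.* The first claim is Jensen's inequality. Under the extra assumptions, $T$ is strictly increasing, which gives the second. ∎

All our conditional bounds are trivial when $\Delta=0$, so assume $\Delta>0$. Set
$$
W_+=P(b\in S,\ t\notin S),\qquad W_-=P(t\in S,\ b\notin S).
$$
Then $W_+-W_-=\Delta$ and $W_++W_-\le1$, so $W_-\le\frac{1-\Delta}2$. Hence, for real numbers $U\le D$,
$$
W_+U-W_-D=\Delta U-W_-(D-U)\ \ge\ \tfrac{1+\Delta}2U-\tfrac{1-\Delta}2D.\tag{2}
$$
A *transfer* of size $\delta\in[0,s_t)$ replaces $s$ by $s+\delta(e_b-e_t)$. It adds $\delta$ to the mass of the sets counted by $W_+$, removes $\delta$ from those counted by $W_-$, and leaves the others unchanged. The resulting decrease of $\mathcal C$ is a lower bound on $\Delta\mathcal C(s)$.

Our counterexamples are supported on one input and use sequences converging to a point $\bar s$ of the closed simplex. Any action maximal in $\bar s$ can be made the unique selected action along such a sequence. To do so, mix $\bar s$ with a vanishing amount of a positive probability vector whose unique maximum is at that action.

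**Lemma 9.** *Consider $\mathsf L_{\Psi,\Phi}$ with admissible $\Psi,\Phi$ and an expert who predicts $g$. For $\bar s$ in the closed simplex, put $z_g=\bar s_g+\bar s_\perp$ and $\Psi_g=\Phi$. For labels $y\ne g$, put $z_y=\bar s_y$ and $\Psi_y=\Psi$. Suppose there is $\nu\ge0$ such that each label satisfies either*
$$
z_y=p_y=0,\qquad\text{or}\qquad 0<z_y<1\ \text{ and }\ -p_y\Psi_y'(z_y)=\nu.
$$
*Then $\Delta\mathcal C(s)\to0$ as $s\to\bar s$. Consequently, if the loss is Bayes-consistent for this expert, every action maximal in $\bar s$ is optimal.*

*Proof.* Let $s'$ be in the open simplex, and define $z'$ from $s'$ in the same way. With sums over $\{y:z_y>0\}$, convexity gives
$$
\mathcal C(s')=\sum p_y\Psi_y(z'_y)\ge\sum p_y\Psi_y(z_y)-\nu\sum(z'_y-z_y)\ge\sum p_y\Psi_y(z_y).
$$
The last step uses $\sum z'_y\le1=\sum z_y$. By continuity, the right side is the limit of $\mathcal C(s)$ as $s\to\bar s$. ∎

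## Appendix B. Proofs for pooled losses

### B.1 Proof of Theorem 1

Clearly (a) implies (b).

**(b) implies (c).** Let the expert predict label 2.

*Step 1: $\psi(\frac12)>0$.* Otherwise, apply Lemma 9 with $p_1=1$, $\bar s_1=\bar s_2=\frac12$ and $\nu=0$. Label 2 is maximal but not optimal, a contradiction. Thus $\psi>0$ on $(0,\frac12]$.

*Step 2: $\phi(2m)=\psi(m)$ for $m\in[\tau,\frac13]$.* Put $\bar s_1=\bar s_2=\bar s_\perp=m$, and divide the mass $1-3m$ equally among the other labels. Each receives at most $m$, because $m\ge\tau$. If $n=2$, then $m=\frac13$ and no mass remains.

Choose $p$ proportional to the following weights: $1$ for label 2, $\phi(2m)/\psi(\bar s_y)$ for each other label with $\bar s_y>0$, and $0$ for the rest. The hypothesis of Lemma 9 holds. Labels 1 and 2 are both maximal, so $p_1=p_2$. This is the claim.

*Step 3: $\phi(m)=\psi(m)$ for $m\in[\frac1n,\frac12]$.* Put $\bar s_1=\bar s_2=m$ and $\bar s_\perp=0$, and divide $1-2m$ equally among the other labels. Again each receives at most $m$, and no mass remains if $n=2$. Repeat Step 2 with $\phi(m)$ in place of $\phi(2m)$.

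*Step 4.* For $m\in[\tau,\frac13]$, let $m'=\min\{2m,\frac12\}$. Then $m'\in[\frac1n,\frac12]$ and $m'\ge\frac32m$. By Steps 2 and 3 and monotonicity,
$$
\psi(m)=\phi(2m)\le\phi(m')=\psi(m')\le\psi(m).
$$
So $\psi$ is constant on each $[m,m']$. Finitely many overlapping intervals of this form cover $[\tau,\frac12]$, so $\psi$ equals some $\lambda>0$ there. Finally, $\phi(\frac1n)=\psi(\frac1n)=\lambda$ and $\phi(\frac23)=\psi(\frac13)=\lambda$. Since $\phi$ is monotone, (c) follows.

**(c) implies (a).** Recall that $s_t$ is the largest coordinate.

- If $t\notin S$, then $s(S)\le|S|s_t$ and $s(S)+s_t\le1$. Thus $s(S)\le\frac12$ for a singleton and $s(S)\le\frac23$ for a pair.
- If $t\in S$, each coordinate outside $S$ is at most $s(S)$. Thus $s(S)\ge\tau$ for a singleton and $s(S)\ge\frac1n$ for a pair.

Make a transfer of size $\delta<\tau$. By convexity, the loss of each set counted by $W_+$ falls by at least
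$$
U(\delta)=\min\{\Psi(\tfrac12)-\Psi(\tfrac12+\delta),\ \Phi(\tfrac23)-\Phi(\tfrac23+\delta)\}.
$$
The loss of each set counted by $W_-$ rises by at most
$$
D(\delta)=\max\{\Psi(\tau-\delta)-\Psi(\tau),\ \Phi(\tfrac1n-\delta)-\Phi(\tfrac1n)\}.
$$
By (c), $U(\delta)\le\lambda\delta\le D(\delta)$, and both equal $\lambda\delta+o(\delta)$. Inequality (2) gives
$$
\Delta\mathcal C(s)\ge T(\Delta):=\sup_{0\le\delta<\tau}\Big\{\tfrac{1+\Delta}2U(\delta)-\tfrac{1-\Delta}2D(\delta)\Big\}.
$$
The function $T$ is a supremum of affine functions, and $T(0)=0$. The expression in braces is $\lambda\Delta\delta+o(\delta)$, so $T>0$ on $(0,1]$. Lemma 8 gives (a). ∎

Corollary 2 is the case $\Phi=\Psi$, since the two intervals in (c) have union $[\tau,\frac23]$.

### B.2 Proof of Theorem 3

Here $\mathcal C(s)=-\sum_SP(S)\log s(S)$. A set without $t$ has mass at most $2s_t$, and a set with $t$ has mass at least $s_t$. For a transfer of size $\theta s_t$ with $0\le\theta<1$, we can therefore use (2) with
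$$
U=\log(1+\theta/2),\qquad D=-\log(1-\theta).
$$
Write $\pi=\frac{1+\Delta}2$. If $\Delta\ge\frac13$, take $\theta=3\pi-2$, or let $\theta\uparrow1$ when $\Delta=1$. Then
$$
\Delta\mathcal C(s)\ge\pi\log\tfrac{3\pi}2+(1-\pi)\log(3(1-\pi))=\mathrm{kl}(\pi\,\|\,\tfrac23).
$$
The function $T_{\log}$ is convex, so Lemma 8 applies. Pinsker's inequality gives $T_{\log}(\Delta)\ge\frac12(\Delta-\frac13)_+^2$, and the second bound follows.

For tightness, fix $\Delta\in[0,1]$. Take $p_1=1-\pi$, $p_2=\pi$, and an expert who predicts 2. Label 1 has deferral regret $\Delta$, and $\inf\mathcal C$ is the binary entropy of $\pi$. Put
$$
\sigma=\min\{\pi,\tfrac23\},\qquad \bar s_1=1-\sigma,\qquad \bar s_2=\bar s_\perp=\sigma/2.
$$
Label 1 is maximal in $\bar s$. As $s\to\bar s$, the surrogate regret tends to $\mathrm{kl}(\pi\|\sigma)=T_{\log}(\Delta)$. ∎

### B.3 Proof of Theorem 4

**(a)** Let the expert predict 3. Take $p_3=\frac25$ and $(p_1,p_2)=\frac35(r,1-r)$ with $r\in\{\frac12,\frac34\}$.

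For fixed $\sigma=s_3+s_\perp$, the infimum of $\mathcal C$ is approached as $(s_1,s_2)\to(1-\sigma)(r,1-r)$, however $\sigma$ is split. Up to a constant depending only on $r$, this infimum is
$$
F(\sigma)=\tfrac25\Phi(\sigma)-\tfrac35\log(1-\sigma).
$$
Let $(\sigma_k)$ be a minimizing sequence for $F$. It yields vectors with vanishing surrogate regret for either value of $r$. After passing to a subsequence, one of two cases holds.

- If all $\sigma_k<\frac12$, take $r=\frac12$ and $s_3=s_\perp=\sigma_k/2$. Choose $s_1,s_2$ close enough to $(1-\sigma_k)/2$. Then label 1 or 2 is selected, with deferral regret $\frac1{10}$.
- If all $\sigma_k\ge\frac12$, take $r=\frac34$ and $s_3=\frac9{10}\sigma_k$. Since $s_3\ge\frac9{20}>\frac38\ge\frac34(1-\sigma_k)$, label 3 is selected, with deferral regret $\frac1{20}$.

In both cases the loss is inconsistent.

**(b), lower bound.** Let $\bar s_1=\bar s_2=\frac25$ and $\bar s_\perp=\frac15$. For $g\in\{1,2,3\}$, consider the instance with expert $g$ and $p_y=\bar s_y+\frac15 1_{y=g}$. By Lemma 9 with $\nu=1$, every sequence converging to $\bar s$ has vanishing surrogate regret on all three instances.

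Choose such a sequence on which $d$ is a constant action $a$. If $a=1$, its regret is $\frac15$ for $g=2$. If $a=2$, its regret is $\frac15$ for $g=1$. Every other action has regret at least $\frac15$ for $g=3$. Hence $\rho(d)\ge\frac15$.

**(b), upper bound.** Let $d$ be the stated rule, and let $(P_k,s^k)$ have surrogate regret tending to zero. Passing to a subsequence, assume that $P_k\to P$ and $s^k\to\bar s$, and that $t=d(s^k)$ and an optimal action $b$ do not depend on $k$. It suffices to show $p_b-p_t\le\frac15$ under $P$.

With the convention $0\cdot\infty=0$, the conditional error is lower semicontinuous in $(P,s)$. For a fixed interior $s'$, it is continuous in $P$. Therefore $\mathcal C(\bar s)\le\mathcal C(s')$ under $P$, for every interior $s'$. In particular, $\bar s(S)>0$ whenever $P(S)>0$, and $\mathcal C$ is smooth near $\bar s$.

Summing only over sets with $P(S)>0$, let $G_a=\sum_{S\ni a}P(S)/\bar s(S)$. We have $\sum_a\bar s_aG_a=1$. First-order optimality therefore gives $G_a\le1$ for all $a$, with equality when $\bar s_a>0$.

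We claim that $\bar s_t>0$, and that $\bar s(S)\le\bar s_t+\frac15$ whenever $t\notin S$.

- Suppose $t$ is a label. Then $\bar s_t=\bar s_{(1)}$, and the rule gives $\bar s(S)\le\bar s_{(2)}+\bar s_\perp\le\bar s_t+\frac15$. If $\bar s_t=0$, then $\bar s_\perp=1$, which contradicts the last inequality.
- Suppose $t=\perp$. The rule gives $\bar s_\perp\ge\frac15$ and $1\ge\bar s_{(1)}+\bar s_{(2)}+\bar s_\perp\ge2\bar s_{(1)}+\frac15$. Thus $\bar s(S)\le\bar s_{(1)}\le\frac25\le\bar s_t+\frac15$.

Let $A_\pm$ be the sum of $P(S)/\bar s(S)$ over the sets counted by $W_\pm$. From $G_b\le G_t=1$ we get $A_+\le A_-\le1$. Hence
$$
p_b-p_t=W_+-W_-\le(\bar s_t+\tfrac15)A_+-\bar s_tA_-\le\tfrac15.\qquad∎
$$

## Appendix C. Proof of realizable $\mathcal H$-consistency

We prove Theorem 5. If the selected action is not $y$, then $s_y\le\frac12$, so the first term of (1) is at least $c\,\Psi(\frac12)$. If the selected action is a wrong label $t$, then also $s_t\ge\tau$. The bracket in (1) is then at least $\omega(\tau)=\tau\psi(\tau)$. All terms are non-negative, so $\mathsf L_{\rm cor}\ge\kappa\,\mathsf L_{\rm def}$ pointwise.

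It remains to show that $\mathcal E^*_{\mathsf L_{\rm cor}}(\mathcal H)=0$. Let $h^*$ witness realizability, and put $t=\mathsf h^*(x)$. Almost surely, either $t=y$, or $t=\perp$ and $c=0$. For $\alpha>0$, the softmax vector of $\alpha h^*$ satisfies $s_t\ge\tau$, and it tends to $e_t$ as $\alpha\to\infty$. It follows that:

- $c\,\Psi(s_y)$ is at most $\Psi(\tau)$ and tends to zero;
- $\eta(s_y+s_\perp)=0$;
- the sum of the $\omega(s_{y'})$ in (1) is at most $\psi(\tau)$ and tends to zero.

Dominated convergence gives $\mathcal E_{\mathsf L_{\rm cor}}(\alpha h^*)\to0$. ∎

## Appendix D. Proof of $\mathcal H$-consistency bounds

### D.1 The general bound in Theorem 6

By Lemma 8, it suffices to prove $\Delta\mathcal C(s)\ge T_\Psi(\Delta)$. Convexity of $\Psi$ gives $T_\Psi(0)=0$, so assume $\Delta>0$.

Let $w_a=p_a-p_\perp$. Then $w_\perp=0$, $w_b\ge0$ and $w_b-w_t=\Delta$. Substitute $\Psi=\eta-\omega+\omega(1)$ into (1) and take the conditional expectation. The coefficient of $\omega(s_y)$ is
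$$
-P(\{y\})+\sum_{y'\ne y}P(\{y',\perp\})=p_\perp-p_y.
$$
Thus, up to a constant independent of $s$,
$$
\mathcal C(s)=\sum_SP(S)\,\eta(s(S))-\sum_{a\in\overline{\mathcal Y}}w_a\,\omega(s_a).\tag{3}
$$

*Step 1: we may assume that $s_t\le\frac12$ whenever $w_t<0$.* Suppose $w_t<0$ and $s_t>\frac12$. Then $t$ is a label. Move the mass $s_t-\frac12$ from $t$ to $\perp$.

The only set that loses mass is $\{t\}$, and its value of $\eta$ stays zero. The term $-w_t\omega(s_t)$ does not increase. So (3) does not increase, and $t$ is still maximal. It is enough to bound the regret of the new vector.

*Step 2: the transfer.* Let $m=\min\{s_t,\frac12\}\in[\tau,\frac12]$. Then $s_b\le m\le s_t$. For $0\le\delta<m$, put
$$
\begin{aligned}
U&=\Psi(m)-\Psi(m+\delta)=\omega(m+\delta)-\omega(m),\\
V&=\omega(m)-\omega(m-\delta),\\
D&=\Psi(m-\delta)-\Psi(m)=V+\eta(m-\delta).
\end{aligned}
$$
The identities hold because $\eta$ vanishes on $[m,1]$. Concavity of $\omega$ and $\eta\ge0$ give $U\le V\le D$.

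Transfer $\delta$ from $t$ to $b$. This has three effects on (3).

1. The sets that lose mass have total probability $W_-$, and each keeps mass at least $m-\delta$. So the first sum increases by at most $W_-\eta(m-\delta)=W_-(D-V)$.
2. Since $w_b\ge0$ and $s_b\le m$, concavity gives $w_b[\omega(s_b+\delta)-\omega(s_b)]\ge w_bU$.
3. We have $w_t[\omega(s_t)-\omega(s_t-\delta)]\le w_tV$. For $w_t\ge0$, this follows from concavity and $s_t\ge m$. For $w_t<0$, it is an equality, because $s_t=m$ by Step 1.

Therefore
$$
\Delta\mathcal C(s)\ge w_bU-w_tV-W_-(D-V)=\Delta U-w_t(V-U)-W_-(D-V).
$$

*Step 3: $w_t\le W_-$.* This is clear if $w_t\le0$. Otherwise $w_b>w_t>0$, so $t$ and $b$ are distinct labels. No set contains both, and thus $W_-=p_t\ge w_t$.

Combining Steps 2 and 3 with (2),
$$
\Delta\mathcal C(s)\ge\Delta U-W_-(D-U)\ge\tfrac{1+\Delta}2U-\tfrac{1-\Delta}2D.
$$
The right side is the expression in the definition of $T_\Psi$. Taking the supremum over $\delta$ gives $\Delta\mathcal C(s)\ge T_\Psi(\Delta)$. ∎

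### D.2 The three examples and optimality

For the first two examples, choose $\delta=\Delta m$, or let $\delta\uparrow m$ when $\Delta=1$.

For $\Psi=-\log$, the expression becomes
$$
\tfrac{1+\Delta}2\log(1+\Delta)+\tfrac{1-\Delta}2\log(1-\Delta)=\mathrm{kl}\big(\tfrac{1+\Delta}2\,\big\|\,\tfrac12\big)\ge\tfrac{\Delta^2}2.
$$

For $\Psi(u)=(1-u^q)/q$, it becomes $\frac{m^q}qB(\Delta)$, where
$$
B(\Delta)=\tfrac12\big[(1+\Delta)^{1+q}+(1-\Delta)^{1+q}\big]-1.
$$
We have $B(0)=B'(0)=0$. Convexity of $u\mapsto u^{q-1}$ gives $B''\ge q(1+q)$ on $[0,1)$. Since $m\ge\tau$, the expression is at least $(1+q)\tau^q\Delta^2/2$.

For $\Psi(u)=1-u$, the expression is $\Delta\delta$, and its supremum is $\Delta m\ge\tau\Delta$.

For optimality, consider any surrogate that equals $-\log s_y$ when $c=1$. Take $c\equiv1$ and $(p_1,p_2)=(\frac{1-\Delta}2,\frac{1+\Delta}2)$. Let $s$ approach the point with $\bar s_1=\bar s_2=\frac12$ while selecting label 1. The deferral regret is $\Delta$, and the surrogate regret tends to $\mathrm{kl}(\frac{1+\Delta}2\|\frac12)$. This completes the proof of Theorem 6. ∎

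### D.3 Proof of Corollary 7

Taking $c\equiv1$ shows that (c) implies (a).

To see that (a) implies (b), suppose $\Psi(\frac12)=0$. Take $p_1=1$, and let $s$ approach the point with $\bar s_1=\bar s_2=\frac12$ while selecting label 2. The surrogate loss tends to zero, but the zero-one regret is one.

Assume (b), so that $\psi(\frac12)>0$. For $\delta\le\tau/2$, the quantities of Appendix D.1 satisfy
$$
U\ge\delta\,\psi(\tfrac12+\delta),\qquad D-U\le\delta\,[\psi(m-\delta)-\psi(m+\delta)].
$$
The function $\psi$ is uniformly continuous on $[\tau/2,\frac23]$. Hence $D-U=o(\delta)$ uniformly in $m\in[\tau,\frac12]$. It follows that $T_\Psi>0$ on $(0,1]$.

The function $T_\Psi$ is also non-negative and non-decreasing. So
$$
T(\Delta)=\sup_{0\le r\le1}(\Delta-r)\,T_\Psi(r)
$$
is convex, is at most $T_\Psi$, vanishes at zero, and is positive on $(0,1]$. Appendix D.1 and Lemma 8 give Bayes-consistency of $\mathsf L_{\rm cor}$. Theorem 5 gives realizable $\mathcal H$-consistency. Thus (b) implies (c). ∎

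## Appendix E. Future work

Theorem 1 assumes convexity and differentiability, while the family of Mao et al. (2024b) allows any non-increasing $\Psi$. We do not characterize its remaining members. Our correction uses the single deferral action as a baseline, so several experts would need a further idea. Finally, we have run no training experiments. The logistic correction can be of order $n$, and its effect on optimization with many labels remains to be measured.
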